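\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\mR}{{\mathbb R}}
\newcommand{\ett}{{\bf 1}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\av}{av}

\title{Truncated generalized Sinkhorn iterations in Douglas--Rachford splitting:
one warm-started iteration converges, two or more need not}
\author{Claude}
\date{Autonomous unpublished manuscript}

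\begin{document}
\maketitle

\begin{abstract}
Inverse problems with an entropy regularized optimal mass transport prior can be solved by
Douglas--Rachford type splitting, with the proximal operator of the transport cost evaluated by the
generalized Sinkhorn iterations of Karlsson and Ringh. In computations the inner loop is stopped
after a fixed number $k$ of iterations. We determine for which $k$ the resulting method always
converges, when the inner loop is warm started and the outer parameters are constant. The answer is
$k=1$ and no other value. With one inner iteration, the method converges from every starting point
on every convex problem that has a primal-dual solution. The step sizes are those allowed for the
exact method, and the squared residual is $o(1/n)$. With $k\ge2$ it still converges locally, but
global convergence fails. For all admissible step sizes and every cost matrix with sufficiently
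many columns, we construct a prior and a strongly convex least squares data term for which the
iterates oscillate forever from an open set of starting points. The $\ell_1$ error has upper limit
at least one third of the total mass, and the failure persists under small perturbations of the data.
\end{abstract}

\section{Introduction}

Optimal mass transport compares two images by how far mass has to be moved, which makes it a
suitable regularizer when a deformed version of the unknown image is available. After entropy
regularization the transport cost can be handled by Sinkhorn iterations \cite{cuturi}, and scaling
iterations of the same kind solve many variational problems that contain such a cost
\cite{peyre,chizat}. They do not apply directly to
\begin{equation}\label{eq:problem}
\min_{\mu}\quad T_\epsilon(\mu_0,\mu)+g(L\mu),
\end{equation}
where $\mu_0$ is a prior, $T_\epsilon$ is the regularized transport cost, $g$ is convex, and $L$ is a
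general matrix, for instance a ray transform stacked with a discrete gradient.

Karlsson and Ringh \cite{KR} solve \eqref{eq:problem} with two nested loops. The outer loop is the
Douglas--Rachford type method of Bo\c t and Hendrich \cite{BH}. The inner loop is a generalized
Sinkhorn iteration, which they prove converges to the proximal operator of
$T_\epsilon(\mu_0,\cdot)$. Their tomographic reconstructions use $200$ inner iterations in each of
$10\,000$ outer iterations. The convergence theorem for the outer loop, however, requires summable
errors \cite[Theorem~2.1]{BH} (see also \cite{EB}), and a fixed number of inner iterations comes with
no such guarantee. Two questions thus arise: how far can the number of inner iterations be lowered,
and is a large fixed number safe?

Earlier work on nested methods suggests that more inner iterations do no harm. When the subproblem
is a linear system, Bredies and Sun \cite{BS} show that Douglas--Rachford splitting converges with
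any fixed number of warm-started steps of a suitable symmetric iteration. Chen and Loris \cite{CL}
obtain the same conclusion for a proximal gradient method whose inner loop takes dual gradient steps
and averages its iterates. Liu, Xu, and Yin \cite{LXY} prove convergence of a primal-dual method with
a fixed and sufficiently large number of inner iterations, under assumptions that include strong
convexity and an additional step size restriction. Relative error criteria \cite{EY} avoid
summability, but do not fix the length of the inner loop. None of these results covers generalized
Sinkhorn iterations, which are exact block maximizations of a function whose gradient is not
Lipschitz continuous. Truncated Sinkhorn loops also occur in the entropic proximal point method for
unregularized transport between two given marginals \cite{IPOT}. With one inner iteration that method
coincides with Bregman Douglas--Rachford splitting \cite{CS}, for which counterexamples and
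convergence theorems are given in \cite{BDRS}. It is a different iteration, with no Euclidean
proximal step and no term $g$.

In this work we answer both questions for the method of \cite{KR}, and also for classical
Douglas--Rachford splitting. Throughout, the outer parameters are constant, and each inner loop runs
for $k$ iterations starting from the dual vector at which the previous one ended. We assume that
\eqref{eq:problem} has a primal-dual solution.
\begin{itemize}
\item For $k=1$ the method converges from every starting point, for every $\epsilon>0$ and all step
sizes allowed for the exact method. The squared residual is $o(1/n)$ (Theorem~\ref{thm:one}).
\item For every $k$ the method converges when started near a primal-dual solution
(Theorem~\ref{thm:local}).
\item For every $k\ge2$, all admissible step sizes, and every cost matrix with sufficiently many
columns, there are a prior and a least squares term $g$, with $L=I$, for which the method fails to
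converge from an open set of starting points (Theorem~\ref{thm:counter}).
\end{itemize}
Thus the inner loop of \cite{KR} can be removed, whereas no fixed length $k\ge 2$, however large,
gives a global convergence guarantee. By the second result, the failure cannot be detected by
linearizing at the solution.

Section~\ref{sec:background} recalls the two loops and writes both splitting methods in a common
form. Section~\ref{sec:one} treats one inner iteration, Section~\ref{sec:several} treats several, and
Section~\ref{sec:conclusions} lists some open questions. The longer proofs are given in three
appendices.

\subsection{Notation}
The symbols $\odot$, $./$, $\exp$, and $\log$ act elementwise, and $\ett$ is a vector of ones. For
positive vectors or matrices, $D(u|u')=\sum_i(u_i\log(u_i/u'_i)-u_i+u'_i)$. The Wright function
$\omega:\mR\to(0,\infty)$ is defined by $\omega(t)+\log\omega(t)=t$ and is also applied elementwise.
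It satisfies $\omega'=\omega/(1+\omega)$. The subscript $n$ counts outer iterations, and
$\Delta u_n=u_{n+1}-u_n$. We omit the subscript on differences when it is clear.

\section{Background}\label{sec:background}

\subsection{The transport cost and generalized Sinkhorn iterations}
Let $C\in\mR^{n_0\times n_1}$, $\epsilon>0$, and $K=\exp(-C/\epsilon)$. Let $\mu_0\in\mR^{n_0}$ be
positive, with mass $m=\ett^T\mu_0$. The regularized transport cost is
\[
T_\epsilon(\mu_0,\mu)=\min\big\{\operatorname{trace}(C^TM)+\epsilon D(M|\ett\ett^T)\;:\;
M\ge0,\ M\ett=\mu_0,\ M^T\ett=\mu\big\}.
\]
Up to an additive constant, the conjugate of $T_\epsilon(\mu_0,\cdot)$ is
$F(\lambda)=\epsilon\mu_0^T\log(K\exp(\lambda/\epsilon))$, see \cite{CP}. Its gradient is
\[
\nu(\lambda)=M(\lambda)^T\ett,\qquad\text{where}\quad
M(\lambda)=\diag\big(\mu_0./(K\exp(\lambda/\epsilon))\big)\,K\,\diag(\exp(\lambda/\epsilon)).
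\]
The plan $M(\lambda)$ has row sums $\mu_0$, so $\nu(\lambda)$ is positive and has mass $m$.

The proximal point of $T_\epsilon(\mu_0,\cdot)$ at $\xi$, with step size $\tau>0$, is
$\xi-\tau\lambda$, where $\lambda$ solves $\xi-\tau\lambda=\nu(\lambda)$. One generalized Sinkhorn
iteration \cite[Algorithm~1]{KR} for this equation maps $\lambda$ to $\lambda'={\mathcal S}_\xi(\lambda)$ by
\[
\alpha=\epsilon\log\big(\mu_0./(K\exp(\lambda/\epsilon))\big),\qquad
\lambda'=\frac{\xi}{\tau}-\epsilon\,\omega\Big(\frac{\xi}{\tau\epsilon}
+\log\big(K^T\exp(\alpha/\epsilon)\big)-\log(\tau\epsilon)\Big).
\]
Equivalently, $\lambda'$ is the unique solution of
\begin{equation}\label{eq:sweep}
\xi-\tau\lambda'=\nu(\lambda)\odot\exp((\lambda'-\lambda)/\epsilon).
\end{equation}
If the loop is stopped at $\lambda'$, it returns the positive vector \eqref{eq:sweep}.

\subsection{Variable splitting with a truncated inner loop}
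Let $L\in\mR^{n_2\times n_1}$. We make the same solvability assumption as for the exact method
\cite{BH}.

\begin{assumption}\label{ass:kkt}
The function $g$ is proper, convex, and lower semicontinuous, and there is a primal-dual solution,
that is, a triple $(\mu^*,\lambda^*,y^*)$ with
\begin{equation}\label{eq:kkt}
\mu^*=\nu(\lambda^*),\qquad \lambda^*+L^Ty^*=0,\qquad L\mu^*\in\partial g^*(y^*).
\end{equation}
\end{assumption}

Then $\mu^*$ solves \eqref{eq:problem}, and it is the only solution because the entropy is strictly
convex. A weight in front of $T_\epsilon$ can be absorbed in $C$ and $\epsilon$.

Algorithm~\ref{alg:BH} is the nested method of \cite{KR} with warm starts.\footnote{The
initialization of the inner loop is not specified in \cite{KR}; see Remark~\ref{rem:cold} for cold
starts. The update of $v_n$ is taken from \cite{BH}.} Here $\Sigma$ is a positive diagonal matrix.
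Sums of several terms $g_i(L_i\mu-r_i)$ are covered by stacking the $L_i$ and letting $\Sigma$ have
blocks $\sigma_iI$. The condition $\tau\sum_i\sigma_i\|L_i\|^2<4$ of \cite{BH,KR} then implies
$\tau\|\Sigma^{1/2}L\|^2<4$.

\begin{algorithm}
\caption{Douglas--Rachford type primal-dual method with $k$ inner iterations.}\label{alg:BH}
\begin{algorithmic}[1]
\REQUIRE $\rho\in(0,2)$; $\tau,\Sigma$ with $\tau\|\Sigma^{1/2}L\|^2<4$; $X_0=(x_0,v_0)$; $\lambda_{-1}$
\FOR{$n=0,1,\ldots$}
\STATE $\xi_n=x_n-\frac\tau2L^Tv_n$
\STATE $\lambda_n={\mathcal S}_{\xi_n}^k(\lambda_{n-1})$ and $p_n=\xi_n-\tau\lambda_n$
\STATE $y_n=(I+\Sigma\,\partial g^*)^{-1}\big(v_n+\frac12\Sigma L(2p_n-x_n)\big)$
\STATE $z_n=2p_n-x_n-\frac\tau2L^T(2y_n-v_n)$
\STATE $z_n'=2y_n-v_n+\frac12\Sigma L(2z_n-2p_n+x_n)$
\STATE $x_{n+1}=x_n+\rho(z_n-p_n)$ and $v_{n+1}=v_n+\rho(z_n'-y_n)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

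For $L=I$ we also consider classical Douglas--Rachford splitting \cite{EB}. It has $X_n=\xi_n=x_n$,
any $\tau>0$ and $\rho\in(0,2)$, and
\begin{equation}\label{eq:DR}
\begin{aligned}
\lambda_n&={\mathcal S}^k_{\xi_n}(\lambda_{n-1}),& p_n&=\xi_n-\tau\lambda_n,\\
\eta_n&=\Prox^\tau_g(2p_n-x_n),\qquad& x_{n+1}&=x_n+\rho(\eta_n-p_n).
\end{aligned}
\end{equation}
Here we set $y_n=(2p_n-x_n-\eta_n)/\tau$. In both methods the state is $(X_n,\lambda_{n-1})$, and
$p_n$ is the current reconstruction. The next lemma describes an outer step in a way that does not
depend on how $p_n$ was computed. The matrices $V$ and $S$ in its proof are from \cite{BH}.

\begin{lemma}\label{lm:form}
For each of the two methods, the space $\cX$ of the variable $X$ has an inner product, an injective
linear map $B:\cX\to\mR^{n_1}\times\mR^{n_2}$, and a skew-adjoint map $\Omega:\cX\to\cX$, all
depending only on $\tau,\Sigma,L$, with the following property. If an outer step is taken from $X$
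with any $p,\lambda$ such that $p+\tau\lambda=\xi$, then the new point is $X-\rho R$, where
\begin{equation}\label{eq:form}
X=B^*(p,y)+(I+\Omega)R,\qquad BR=(\lambda+L^Ty,\ \eta-Lp),\qquad \eta\in\partial g^*(y).
\end{equation}
Conversely, if \eqref{eq:form} holds, then $p+\tau\lambda=\xi$, and the outer step from $X$ with this
$p$ produces $y$, $\eta$, and $R$.
\end{lemma}

\begin{proof}
For Algorithm~\ref{alg:BH}, let
\[
V=\begin{pmatrix}I/\tau&-L^T/2\\-L/2&\Sigma^{-1}\end{pmatrix}\succ0,\qquad
S=\begin{pmatrix}0&L^T\\-L&0\end{pmatrix},\qquad P=(p,y),\qquad Z=(z,z').
\]
Line~4 says that $y+\Sigma\eta=v+\frac12\Sigma L(2p-x)$ with $\eta\in\partial g^*(y)$. This equation
and $p+\tau\lambda=\xi$ are together equivalent to $V(X-P)=(\lambda,\eta)+\frac12SP$. Lines~5 and~6
are equivalent to $V(2P-X-Z)=\frac12SZ$. With $R=P-Z$, these two identities are equivalent to
\[
(V+\tfrac12S)R=(\lambda,\eta)+SP,\qquad VX=(V-\tfrac12S)P+(V+\tfrac12S)R .
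\]
This is \eqref{eq:form} for the inner product given by $V$, with $B=V+\frac12S$ and
$\Omega=\frac12V^{-1}S$. For \eqref{eq:DR}, take $\ip{x}{x'}=x^Tx'/\tau$, $BR=(R/\tau,-R)$, and
$\Omega=0$, so that $B^*(p,y)=p-\tau y$. The two equations in \eqref{eq:form} are then equivalent to
$R=p-\eta$, $x=p+\tau\lambda$, and $2p-x=\eta+\tau y$.
\end{proof}

We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $\cX$. Any two solutions of
\eqref{eq:form} satisfy
\begin{equation}\label{eq:key}
\ip{R-R'}{X-X'}=\|R-R'\|^2+(p-p')^T(\lambda-\lambda')+(y-y')^T(\eta-\eta'),
\end{equation}
and the last term is nonnegative. A primal-dual solution gives a solution of \eqref{eq:form} with
$R=0$ and $X^*=B^*(\mu^*,y^*)$. We call $(X^*,\lambda^*)$ a \emph{stationary state}. Comparing step $n$
with it in \eqref{eq:key} gives, for every $k$,
\begin{equation}\label{eq:fejer}
\frac{\|X_{n+1}-X^*\|^2-\|X_n-X^*\|^2}{2\rho}
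\le-\Big(1-\frac\rho2\Big)\|R_n\|^2-(p_n-\mu^*)^T(\lambda_n-\lambda^*).
\end{equation}
For the exact method $p_n=\nu(\lambda_n)$, so the right-hand side is nonpositive. After truncation
its last term can have either sign.

\section{Splitting with one generalized Sinkhorn iteration}\label{sec:one}

Since \eqref{eq:fejer} no longer shows that the distance to a solution decreases, we compare
consecutive iterates instead. For exact splitting this comparison shows that $\|R_n\|$ is
nonincreasing \cite{HY,DY}. We combine it with entropy inequalities of a kind familiar from the
analysis of the Sinkhorn algorithm (cf.\ \cite{leger}). What matters here is that they hold for
arbitrary $\lambda'$, and are therefore unaffected by the motion of $\xi_n$.

\begin{lemma}\label{lm:entropy}
For $\lambda,\lambda'\in\mR^{n_1}$, let $p$ and $r$ be the column sums and row sums of
$M'=M(\lambda)\diag(\exp((\lambda'-\lambda)/\epsilon))$. Then
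\begin{gather}
D(p|\nu(\lambda'))\le D(r|\mu_0)\le D(p|\nu(\lambda)),\label{eq:dpi}\\
F(\lambda')-F(\lambda)\le p^T(\lambda'-\lambda)-\epsilon D(p|\nu(\lambda)).\label{eq:descent}
\end{gather}
\end{lemma}

\begin{proof}
The matrix $M'$ is a column scaling of $M(\lambda)$ and a row scaling of $M(\lambda')$. Hence
$D(M'|M(\lambda))=D(p|\nu(\lambda))$ and $D(M'|M(\lambda'))=D(r|\mu_0)$. By the log-sum inequality,
passing to row sums or column sums does not increase $D$, which gives \eqref{eq:dpi}. Moreover,
$F(\lambda')-F(\lambda)=\epsilon\mu_0^T\log(r./\mu_0)\le\epsilon(\ett^Tr-m)=\epsilon(\ett^Tp-m)$.
This equals the right-hand side of \eqref{eq:descent}, since
$\lambda'-\lambda=\epsilon\log(p./\nu(\lambda))$.
\end{proof}

Now let $k=1$ and define
\begin{equation}\label{eq:E}
d_n=D(p_n|\nu(\lambda_{n-1})),\qquad E_n=\frac\rho2\|R_n\|^2+\epsilon d_n .
\end{equation}
By \eqref{eq:form} and \eqref{eq:dpi}, $E_n$ controls the violation of all three conditions in
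\eqref{eq:kkt} at $(p_n,\lambda_n,y_n)$. We call it the \emph{squared residual}. By \eqref{eq:sweep}
we have $\Delta\lambda_n=\epsilon\log(p_{n+1}./\nu(\lambda_n))$. Expanding the divergences and using
\eqref{eq:dpi},
\[
\Delta p_n^T\Delta\lambda_n=\epsilon\big(d_{n+1}+D(p_n|p_{n+1})-D(p_n|\nu(\lambda_n))\big)
\ge\epsilon\big(d_{n+1}-d_n+D(p_n|p_{n+1})\big).
\]
Apply \eqref{eq:key} to the steps $n$ and $n+1$. Its left-hand side is
$-\rho\ip{\Delta R_n}{R_n}=\frac\rho2(\|R_n\|^2-\|R_{n+1}\|^2+\|\Delta R_n\|^2)$, and we obtain
\begin{equation}\label{eq:monotone}
E_n-E_{n+1}\ge\Big(1-\frac\rho2\Big)\|\Delta R_n\|^2+\epsilon D(p_n|p_{n+1}).
\end{equation}
This still allows the iterates to drift to infinity at constant speed. Such a drift is excluded by
following the approximate dual objective
\[
\Phi_n=F(\lambda_n)+g^*(y_n)-p_n^T(\lambda_n+L^Ty_n)
\]
and comparing it with $\Phi_*=\min_y\,\big(F(-L^Ty)+g^*(y)\big)$, which is attained at $y^*$. The
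outcome is our first main result.

\begin{theorem}\label{thm:one}
Let Assumption~\ref{ass:kkt} hold, and run Algorithm~\ref{alg:BH} or \eqref{eq:DR} with $k=1$ from any
initial state. Then $(p_n,\lambda_n,y_n)$ converges to a primal-dual solution, and in particular
$p_n\to\mu^*$. The squared residual $E_n$ is nonincreasing, $E_n=o(1/n)$, and for $n\ge1$
\begin{equation}\label{eq:rate}
E_n\le\frac1n\Big(\Phi_0-\Phi_*+c\Big(1+\frac{\bar m}{\epsilon}\Big)E_0\Big),\qquad
\bar m=2m+\frac{E_0}{\epsilon},
\end{equation}
where $c$ depends only on $\rho$, $\|B\|$, and $\|\Omega\|$.
\end{theorem}

\begin{proof} See Appendix~\ref{app:one}. \end{proof}

\begin{remark}
With $k=1$, an outer iteration needs one multiplication by $K$ and one by $K^T$, and the FFT
implementation of \cite{KR} applies unchanged. The order $o(1/n)$ is the one known for exact
Douglas--Rachford splitting \cite{DY}. The cost matrix enters \eqref{eq:rate} only through the
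initial quantities $\Phi_0-\Phi_*$ and $E_0$. No contraction rate of the inner loop is involved.
\end{remark}

\begin{remark}\label{rem:cold}
The warm start is needed. Let $n_0=n_1=1$ and $L=1$, let $g$ be differentiable, and start every inner
loop from the same $\lambda^{\rm init}$. By \eqref{eq:sweep}, an inner loop returns the solution
$\mu^*=m$ only if its last iteration leaves $\lambda$ unchanged. Since ${\mathcal S}_\xi$ is
injective in this case, that forces $\lambda=\lambda^{\rm init}$. So, whatever $k$ is, the outer loop
has no fixed point with $p=\mu^*$ unless $\lambda^{\rm init}=-g'(m)$.
\end{remark}

\section{Splitting with several generalized Sinkhorn iterations}\label{sec:several}

\subsection{Local convergence}
To first order at a solution, $k$ warm-started inner iterations act as an exact proximal step with
an additional positive semidefinite proximal term. This is the mechanism behind the results for
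linear subproblems in \cite{BS} (cf.\ \cite{FPST}), and near a solution it survives the nonlinearity.

\begin{theorem}\label{thm:local}
Let Assumption~\ref{ass:kkt} hold and let $k\ge1$. Every stationary state of Algorithm~\ref{alg:BH} or
\eqref{eq:DR} has a neighborhood such that $R_n\to0$ and $p_n\to\mu^*$ for all initial states in it.
\end{theorem}

\begin{proof} See Appendix~\ref{app:local}. \end{proof}

\subsection{A problem on which the iterates oscillate}\label{sec:example}
Away from the solution, the progress made by $k$ inner iterations depends on the current image. We
use this dependence to feed energy into a slow oscillation. This subsection defines the example and
explains how it works. All approximations made here are justified in Appendix~\ref{app:counter}.

Take $\epsilon=\tau=1$, $L=I$, $\Sigma=\sigma I$, $n_0=1$, and $C=0$. The general case will be reduced
to this one. The row potential $\alpha$ is now a scalar, which we denote by $\varphi$, and
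\[
p_n=\omega(\xi_n+\varphi_n\ett),\qquad\lambda_n=\log p_n-\varphi_n\ett .
\]
In terms of the mass error $\Gamma(\varphi,\xi)=\log(\ett^T\omega(\xi+\varphi\ett)/m)$, the inner loop is
\begin{equation}\label{eq:scalar}
\varphi^{(1)}=\varphi_n-\Gamma(\varphi_n,\xi_n),\qquad
\varphi^{(t+1)}=\varphi^{(t)}-\Gamma(\varphi^{(t)},\xi_{n+1}),\qquad\varphi_{n+1}=\varphi^{(k)}.
\end{equation}
The space $\cX$ is an orthogonal sum of $n_1$ copies of a space of dimension one or two, one copy for
each pixel, and $B$ and $\Omega$ act in the same way on every copy. On one copy we write
$BR=(\ip{B_1}R,\ip{B_2}R)$. The vectors $B_1$ and $B_2$ are nonzero, and we put
$W_i=\|B_i\|^2/\rho>0$.

Write $n_1=\ell+2N$ with $\ell\in\{1,2\}$. Divide the pixels into a heavy group of size $\ell$ and two
light groups of size $N$, and set
\[
m=4N,\qquad \delta=(\ell/(2N))^{1/6}.
\]
For $u\in\mR^{n_1}$, let $u^\circ,u^+,u^-$ be its means over the three groups, and let $u^\perp$ be
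what remains after these means are subtracted. Let $\bar u=(u^++u^-)/2$ and $\hat u=(u^+-u^-)/2$. Then
\begin{equation}\label{eq:norm}
\|u\|_2^2=2N\big(\delta^6(u^\circ)^2+\bar u^2+\hat u^2\big)+\|u^\perp\|_2^2 .
\end{equation}
With the affine functions $s(\mu)=(\delta^6\mu^\circ-1)/\delta$ and $w(\mu)=(\bar\mu-1)/\delta^2$, and a
constant $\theta>0$, the data term is
\begin{equation}\label{eq:g}
g(\mu)=N\Big(w(\mu)^2+\big(\hat\mu+w(\mu)+s(\mu)\big)^2+\frac\theta\delta\,s(\mu)^2\Big)
+\frac12\|\mu^\perp\|_2^2 .
\end{equation}
This is a strongly convex quadratic function. It holds the total mass of the light pixels nearly
fixed, but lets that mass move between the two light groups.

As $\delta\to0$, the iteration is governed by two slow variables,
\[
a=-\delta^2\bar y\qquad\text{and}\qquad s=s(\eta).
\]
The first measures the common level of the potentials $\lambda$, and the second the excess mass of
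the heavy group. The light pixels have mass $p^\pm\approx1\pm\zeta(a-s)$, where
$\zeta:\mR\to(-1,1)$ is the inverse of $t\mapsto t+\log\frac{1+t}{1-t}$. Define the even functions
\begin{equation}\label{eq:kappa}
\gamma=\frac12-\frac1{4-\zeta^2},\qquad \beta=\sum_{j=1}^{k-1}(1-\gamma)^{-j},\qquad
\kappa=\Big(\frac2{1+\beta}+W_2\Big)^{-1}.
\end{equation}
Here $\gamma(a-s)$ is the fraction of the mass error that one inner iteration removes. On the time
scale $t=n\delta^3$, the slow variables follow
\begin{equation}\label{eq:ode}
\dot a=f_a(a,s):=\kappa(a-s)\,s,\qquad\dot s=f_s(a,s):=-\frac{a+\theta s}{W_1},
\end{equation}
where $\kappa(a-s)$ is the value of $\kappa$ at $a-s$.

For $k=1$ we have $\beta=0$, so $\kappa$ is constant and \eqref{eq:ode} is a damped linear oscillator.
For $k\ge2$ we have $\kappa=\kappa_\infty+\chi$, where $\kappa_\infty>0$ is the limit of $\kappa$ at
$\pm\infty$ and $\chi$ is a positive bump centered at zero. Along solutions,
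\begin{equation}\label{eq:pump}
\frac d{dt}\,\frac{a^2+W_1\kappa_\infty s^2}2=\chi(a-s)\,as-\theta\kappa_\infty s^2 .
\end{equation}
On a large orbit the bump is passed when $a\approx s$, and then $as>0$. Each half turn therefore adds
energy, and for small $\theta$ this outweighs the damping over a range of amplitudes. The light mass
then moves back and forth between the two groups forever. This gives our second main result.

\begin{theorem}\label{thm:counter}
Let $k\ge2$, $\epsilon>0$, $\tau>0$, $\rho\in(0,2)$, and $L=I$. Consider either \eqref{eq:DR}, or
Algorithm~\ref{alg:BH} with $\Sigma=\sigma I$ and $0<\sigma\tau<4$. There is an integer $n_*$,
depending only on the method and on $k$, $\rho$, and $\sigma\tau$, with the following property. For
every $C\in\mR^{n_0\times n_1}$ with $n_1\ge n_*$, there are a prior $\mu_0>0$, an invertible matrix
$A$, a vector $b$, and a nonempty open set $\mathcal U$ of initial states such that, for
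$g(\mu)=\frac12\|A\mu-b\|_2^2$ and every initial state in $\mathcal U$, the iterates are bounded,
$p_n$ does not converge, and
\[
\limsup_{n\to\infty}\|p_n-\mu^*\|_1\ge\frac13\|\mu_0\|_1 .
\]
The conclusion remains true, with the same $\mathcal U$, for all sufficiently small perturbations of
$(C,\mu_0,A,b)$.
\end{theorem}

\begin{proof} See Appendix~\ref{app:counter}. \end{proof}

\begin{remark}
Assumption~\ref{ass:kkt} holds for these problems, since $g$ is finite everywhere. From the same
initial states and with the same step sizes, both the exact method and the method with $k=1$
converge. The cost matrix is arbitrary, so it may be the quadratic cost on a large grid or the
truncated quadratic cost of \cite{KR}.
\end{remark}

\begin{remark}
The theorem is a worst-case statement. The prior is close to a point mass, $A$ is badly conditioned,
and the proof gives no explicit value of $n_*$. We do not claim that the reconstructions reported in
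\cite{KR} are affected.
\end{remark}

\section{Concluding remarks and further directions}\label{sec:conclusions}
Among fixed lengths of the warm-started generalized Sinkhorn loop, only length one makes the
splitting methods considered here converge on every problem \eqref{eq:problem} that has a primal-dual
solution. For that length, the splitting residual and the relative entropy of the marginal error add
up to a monotone quantity. For greater lengths the effective gain of the inner loop varies with the
image, and this can sustain an oscillation.

Several questions remain. We do not know whether oscillations occur when $g$ consists of total
variation and a ray transform constraint. Our proof of Theorem~\ref{thm:one} uses that $\rho$ is
constant, whereas the exact method allows it to vary. The proof also uses the objective values
$\Phi_n$, so it does not extend directly from $\partial g^*$ to general maximally monotone operators.

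\appendix

\section{Proof of Theorem \ref{thm:one}}\label{app:one}

\emph{The rate.} By \eqref{eq:monotone}, $E_n$ is nonincreasing. For positive scalars,
\[
D(u|u')\ge u-(e-1)u',\qquad D(u|u')\ge\frac{(u-u')^2}{2\max(u,u')}.
\]
The first inequality gives $\ett^Tp_n\le2m+d_n\le\bar m$. The second then gives
$\|\Delta p_n\|_2^2\le2\bar mD(p_n|p_{n+1})$. Hence, by \eqref{eq:monotone},
\begin{equation}\label{eq:second}
\|\Delta R_n\|^2+\|\Delta p_n\|_2^2\le\Big(\frac2{2-\rho}+\frac{2\bar m}\epsilon\Big)(E_n-E_{n+1}).
\end{equation}
Write $BR_n=(G_n,G_n')$, so that $G_n=\lambda_n+L^Ty_n$ and $G_n'=\eta_n-Lp_n$. By \eqref{eq:descent}
and the subgradient inequality $g^*(y_{n+1})-g^*(y_n)\le\eta_{n+1}^T\Delta y$,
\begin{align*}
\Phi_{n+1}-\Phi_n
&\le p_{n+1}^T\Delta\lambda-\epsilon d_{n+1}+\eta_{n+1}^T\Delta y
-p_{n+1}^T(\Delta\lambda+L^T\Delta y)-G_n^T\Delta p\\
&=-\epsilon d_{n+1}+(G_{n+1}')^T\Delta y-G_n^T\Delta p\\
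&=-\epsilon d_{n+1}+\ip{R_{n+1}}{B^*(\Delta p,\Delta y)}-(G_n+G_{n+1})^T\Delta p .
\end{align*}
From \eqref{eq:form} and $\Delta X_n=-\rho R_n$ we get
\[
B^*(\Delta p,\Delta y)=-\rho R_{n+1}+((\rho-1)I-\Omega)\Delta R,\qquad
\|G_n+G_{n+1}\|_2\le\|B\|\big(2\|R_{n+1}\|+\|\Delta R\|\big).
\]
Young's inequality and \eqref{eq:second} now yield
\begin{align*}
\Phi_{n+1}-\Phi_n&\le-\epsilon d_{n+1}-\frac\rho2\|R_{n+1}\|^2+c'\big(\|\Delta R\|^2+\|\Delta p\|_2^2\big)\\
&\le-E_{n+1}+c\Big(1+\frac{\bar m}\epsilon\Big)(E_n-E_{n+1}),
\end{align*}
where $c'$ and $c$ depend only on $\rho$, $\|B\|$, and $\|\Omega\|$. Since $\|\nabla F\|_1=m$,
\[
\Phi_n\ge\Phi_*-(m+\bar m)\|G_n\|_2\ge\Phi_*-(m+\bar m)\|B\|\,\|R_n\| ,
\]
and the right-hand side is bounded below. Summing over $n$ shows that $\sum_nE_n<\infty$. Thus
$R_n\to0$ and $\liminf_n\Phi_n\ge\Phi_*$, so the same summation gives
$\sum_{n\ge1}E_n\le\Phi_0-\Phi_*+c(1+\bar m/\epsilon)E_0$. As $E_n$ is nonincreasing, both
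\eqref{eq:rate} and $E_n=o(1/n)$ follow.

\emph{Convergence of the iterates.} Let
$\alpha_n=\epsilon\log(\mu_0./(K\exp(\lambda_{n-1}/\epsilon)))$ and
$t_n=(\alpha_n-\alpha_{n+1})/\epsilon$. The plan
\[
M_n=\diag(\exp(\alpha_n/\epsilon))\,K\,\diag(\exp(\lambda_n/\epsilon))
\]
has column sums $p_n$ and row sums $r_n=\mu_0\odot\exp(t_n)$. By \eqref{eq:dpi},
$\sum_nD(r_n|\mu_0)\le\sum_nd_n<\infty$. Since $\mu_0>0$, it follows that $t_n\to0$ and
$\sum_n\|t_n\|_2^2<\infty$.

Let $(X^*,\lambda^*)$ be any stationary state, with row potential $\alpha^*$ and plan
$M^*=M(\lambda^*)$. Then
\[
(p_n-\mu^*)^T(\lambda_n-\lambda^*)+(r_n-\mu_0)^T(\alpha_n-\alpha^*)
=\epsilon\big(D(M_n|M^*)+D(M^*|M_n)\big)\ge0 .
\]
Define
\[
\Psi_n=\frac1{2\rho}\|X_n-X^*\|^2+\frac1{2\epsilon}\sum_i\mu_0(i)\big(\alpha_n(i)-\alpha^*(i)\big)^2 .
\]
Combining the last inequality with \eqref{eq:fejer} and $\alpha_{n+1}=\alpha_n-\epsilon t_n$ gives
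\begin{align*}
\Psi_{n+1}-\Psi_n
&\le\sum_i\mu_0(i)\Big(\big(e^{t_n(i)}-1-t_n(i)\big)\big(\alpha_n(i)-\alpha^*(i)\big)
+\frac\epsilon2t_n(i)^2\Big)\\
&\le c''\|t_n\|_2^2\,(1+\Psi_n),
\end{align*}
with $c''$ independent of $n$. Therefore $(1+\Psi_n)/\prod_{j<n}(1+c''\|t_j\|_2^2)$ is nonincreasing.
The product converges, and hence so does $\Psi_n$.

In particular $(X_n,\alpha_n)$ is bounded. The quantities $\lambda_n,p_n,y_n,\eta_n,R_n,t_n$ are
continuous functions of $(X_n,\alpha_n)$. At a cluster point we thus have $R=0$ and $t=0$, and the
latter says that $\alpha$ is the row potential of $\lambda$ and that $p=\nu(\lambda)$. So the cluster
point comes from a stationary state. If this state is used in the definition of $\Psi_n$, then a
subsequence of $\Psi_n$ tends to zero, and hence $\Psi_n\to0$. By continuity, $(p_n,\lambda_n,y_n)$
converges to a solution of \eqref{eq:kkt}. \hfill$\square$

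\section{Proof of Theorem \ref{thm:local}}\label{app:local}

Fix a stationary state, let $M^*=M(\lambda^*)$, and mark deviations from stationary values by a
tilde. Put
\[
H=\nabla^2F(\lambda^*)=\frac1\epsilon\big(\diag(\mu^*)-(M^*)^T\diag(\mu_0)^{-1}M^*\big),\qquad
\Lambda=\tau I+\frac1\epsilon\diag(\mu^*),
\]
and $J=I-\Lambda^{-1}(\tau I+H)$. Since $M^*>0$, the matrix $H$ is positive semidefinite with kernel
$\mR\ett$. The matrix $\Lambda J=(M^*)^T\diag(\mu_0)^{-1}M^*/\epsilon$ is positive semidefinite, and
$\Lambda-\Lambda J\succ0$. Hence $J$ is self-adjoint for the inner product given by $\Lambda$, with
eigenvalues in $[0,1)$. Also $\Lambda J\ett=\mu^*/\epsilon\ne0$. It follows that
\[
\Theta=\Lambda(I-J)J^k(I-J^k)^{-1}
\]
is symmetric and positive semidefinite, with $\ett^T\Theta\ett>0$. Thus $\Theta+H\succ0$.

The linearization of \eqref{eq:sweep} is $\tilde\lambda'=J\tilde\lambda+\Lambda^{-1}\tilde\xi$. With
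$\lambda^\sharp=(\tau I+H)^{-1}\tilde\xi_n$, we get to first order
$\tilde\lambda_n-\lambda^\sharp=J^k(\tilde\lambda_{n-1}-\lambda^\sharp)$, and therefore
$\lambda^\sharp-\tilde\lambda_n=J^k(I-J^k)^{-1}(\lambda_n-\lambda_{n-1})$. Since
$\tilde p_n=\tilde\xi_n-\tau\tilde\lambda_n$, this gives
\begin{equation}\label{eq:linear}
\tilde p_n=H\tilde\lambda_n+\Theta(\lambda_n-\lambda_{n-1})+\vartheta_n,
\end{equation}
where the remainder $\vartheta_n$ is of second order.

The derivative of $\lambda_n$ with respect to $\xi_n$ is $(I-J^k)(\tau I+H)^{-1}$, which is invertible.
So, near the stationary state, $\vartheta_n$ is a smooth function of
$(\tilde\lambda_{n-1},\tilde\lambda_n)$. Adding $t\ett$ to $\lambda_{n-1}$ and $\tau t\ett$ to $\xi_n$
adds $t\ett$ to $\lambda_n$ and changes neither $p_n$ nor $\vartheta_n$. Consequently
$\|\vartheta_n\|_2$ is at most a constant times the squared distance from
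$(\tilde\lambda_{n-1},\tilde\lambda_n)$ to the line $\mR(\ett,\ett)$. This line is exactly the kernel of
the quadratic form
\[
Q_n=\|\tilde\lambda_{n-1}\|_H^2+\|\tilde\lambda_n\|_H^2+\|\lambda_n-\lambda_{n-1}\|_\Theta^2,
\]
where $\|u\|_H^2=u^THu$. Hence $\vartheta_n=O(Q_n)$.

Let $\Psi_n=\frac1{2\rho}\|\tilde X_n\|^2+\frac12\|\tilde\lambda_{n-1}\|_{\Theta+H}^2$, which is a
positive definite function of the deviation of the state. Inserting \eqref{eq:linear} in
\eqref{eq:fejer} gives
\[
\Psi_{n+1}-\Psi_n\le-\Big(1-\frac\rho2\Big)\|R_n\|^2-\frac12Q_n-\vartheta_n^T\tilde\lambda_n .
\]
If $\Psi_n$ is small enough, then $\tilde\lambda_n$ is small and
$|\vartheta_n^T\tilde\lambda_n|\le Q_n/4$. By induction, $\Psi_n$ is nonincreasing when $\Psi_0$ is small,
and $\sum_n(\|R_n\|^2+Q_n)<\infty$. By \eqref{eq:linear}, $\tilde p_n\to0$. \hfill$\square$

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}

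Until the last step we work in the setting of Section~\ref{sec:example}, with $k\ge2$. We first study
\eqref{eq:ode}, which fixes $\theta$. We then show that the iteration follows \eqref{eq:ode} when
$\delta$ is small. This is a discrete version of Tikhonov's reduction of slow-fast systems
\cite{tikhonov}, and we prove what is needed directly.

\subsection{The differential equation}

\begin{lemma}\label{lm:ode}
There are $\theta>0$, $t_*>0$, and a compact set $\cA\subset\mR^2$ that meets the line $s=0$, such that
every solution of \eqref{eq:ode} starting in $\cA$ lies in the interior of $\cA$ at time $t_*$, and
$\zeta(a-s)$ takes values both above $3/4$ and below $-3/4$ during $[0,t_*]$.
\end{lemma}

\begin{proof}
By \eqref{eq:kappa}, and since $k\ge2$, $\kappa$ is a smooth and strictly decreasing function of
$\zeta^2\in[0,1]$. Moreover $1-|\zeta(t)|=O(e^{-|t|})$. Hence $0<\chi(t)=O(e^{-|t|})$.

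Let $c_0=\sqrt{W_1\kappa_\infty}$, and write $a=\varrho\cos\psi$ and $c_0s=-\varrho\sin\psi$. Then
\[
\dot\psi=\frac{c_0}{\varrho^2}\Big(\kappa(a-s)\,s^2+\frac{a^2+\theta as}{W_1}\Big),
\]
which lies between two positive constants, uniformly for $0\le\theta\le c_0$. The solution from
$(r,0)$ with $r>0$ therefore next meets the line $s=0$ at a point $(-\Pi(r),0)$ with $\Pi(r)>0$. The map
$\Pi$ is increasing in $r$ and continuous in $(r,\theta)$. By \eqref{eq:pump},
\begin{equation}\label{eq:return}
\log\frac{\Pi(r)}r=\int_0^\pi\frac{\chi(a-s)\,as-\theta\kappa_\infty s^2}{\varrho^2\dot\psi}\,d\psi .
\end{equation}
The integrand equals $d\log\varrho/d\psi$ and is bounded, so $\varrho/r$ stays between two positive
constants during the half turn. Let $\psi_0\in(\pi/2,\pi)$ be the angle at which $a=s$.

First take $\theta=0$ and $r$ large. For $|\psi-\psi_0|\le1/r$ we have $a-s=O(1)$, and $as/\varrho^2$ is
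bounded below by a positive constant. This interval contributes at least $c/r$ to \eqref{eq:return},
for some $c>0$. The integrand is negative only where $as<0$. There $|a-s|=|a|+|s|\ge c'r$ with $c'>0$,
so the negative contribution is $O(e^{-c'r})$. We can thus fix $r_1$ with $\Pi(r_1)>r_1$ and
$\zeta(r_1)>3/4$. By continuity we can then fix $\theta\in(0,c_0]$ such that still $\Pi(r_1)>r_1$.

For this $\theta$, let $r\to\infty$. The part of \eqref{eq:return} containing $\chi$ tends to zero by
dominated convergence, and the other part stays below a negative constant. Hence $\Pi(r_2)<r_2$ for some
$r_2>r_1$.

The intervals $\Pi^j([r_1,r_2])$ decrease to an interval $[r_-,r_+]\subset(r_1,r_2)$, possibly a point,
which $\Pi$ maps onto itself. The vector field is odd, so $\Pi$ also describes the half turns that
start at $a<0$. The union $\cA_0$ of the orbits through $[r_-,r_+]\times\{0\}$ is therefore compact. Let
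$\cA$ be a compact neighborhood of $\cA_0$, so small that every solution from $\cA$ meets the line $s=0$
within bounded time at a point with $|a|\in(r_1,r_2)$. At the subsequent crossings $a$ alternates in
sign and $|a|\ge r_1$, and the distance from $|a|$ to $[r_-,r_+]$ tends to zero uniformly. So the
solutions from $\cA$ approach $\cA_0$ uniformly, and every sufficiently large $t_*$ has the stated
properties.
\end{proof}

\subsection{The iteration on symmetric states}

By \eqref{eq:scalar} we may use $(X_n,\varphi_n)$ as the state. It determines $p,y,\eta,R$
continuously. By Lemma~\ref{lm:form}, in each pixel,
\begin{gather}
\ip{B_1}R=\log p-\varphi+y,\qquad\ip{B_2}R=\eta-p,\label{eq:pix1}\\
\Delta p\,B_1+\Delta y\,B_2+(I+\Omega)\Delta R=-\rho R_n .\label{eq:pix2}
\end{gather}
We have $y=\nabla g(\eta)$. By \eqref{eq:norm} and \eqref{eq:g}, this means that $y^\perp=\eta^\perp$,
$\hat y=\hat\eta+w(\eta)+s$, $\delta^2\bar y=w(\eta)+\hat y$, and $\delta^2y^\circ=\delta\hat y+\theta s$.
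In terms of $a=-\delta^2\bar y$ and $s=s(\eta)$,
\begin{equation}\label{eq:grad}
2\hat y=\hat\eta-a+s,\qquad\bar\eta=1-\delta^2(a+\hat y),\qquad
\delta^2y^\circ=\theta s+\delta\hat y,\qquad\delta^6\eta^\circ=1+\delta s .
\end{equation}

Call a state \emph{symmetric} if $X$ is constant on each of the three groups. The iteration commutes
with permutations within the groups, so it preserves symmetry. For a symmetric state, define the fast
variables
\[
r^\circ=\delta^2R^\circ,\qquad r^\pm=R^\pm/\delta,\qquad q=\Gamma(\varphi,\xi)/\delta,
\]
and their deviations from the values they would have in steady motion,
\[
\tilde r^\circ=r^\circ+\frac{f_s}\rho B_1,\qquad\tilde r^\pm=r^\pm-\frac{f_a}\rho B_2,\qquad
\tilde q=q-\frac{f_a}{1+\beta}.
\]
Here $f_a,f_s$ are evaluated at $(a,s)$, and $\zeta,\gamma,\beta$ at $a-s$. Let $\av$ denote the average
over the two signs, and put
\[
\cE=\frac\rho2\big(\|\tilde r^\circ\|^2+\av\|\tilde r^\pm\|^2\big)+(1+\beta)\tilde q^2 .
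\]
A symmetric state is \emph{$\mathsf M$-bounded} if $|a|$, $|s|$, $\|r^\circ\|$, and $\|r^\pm\|$ are at
most $\mathsf M$. In the next two lemmas $\delta$ is sufficiently small. The required smallness and all
constants depend on $\mathsf M,k,\rho,\sigma,\theta$, and on nothing else.

\begin{lemma}\label{lm:static}
At an $\mathsf M$-bounded state, $\hat y=O(1)$, $\varphi=\bar y+O(1)$, $q=O(1)$, and $p^\pm$ is bounded
away from zero. Moreover,
\begin{gather}
p^\pm=1\pm\zeta+O(\delta),\qquad\delta^6p^\circ=1+O(\delta),\label{eq:static1}\\
2\tilde q=-\av\ip{B_2}{\tilde r^\pm}+O(\delta),\qquad\ip{B_1}{\tilde r^\circ}=O(\delta).\label{eq:static2}
\end{gather}
\end{lemma}

\begin{proof}
Subtracting \eqref{eq:pix1} for the two light groups gives $2\hat y=-\log(p^+/p^-)+O(\delta)$ and
$\hat\eta=\hat p+O(\delta)$. By \eqref{eq:grad},
\begin{equation}\label{eq:shape}
\hat p+\log(p^+/p^-)=a-s+O(\delta).
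\end{equation}
The two terms on the left have the same sign, so both are bounded, and $\hat y=O(1)$. Now
\eqref{eq:pix1} and \eqref{eq:grad} give
\[
\bar p=1-\delta\av\ip{B_2}{r^\pm}+O(\delta^2),\qquad\delta^6p^\circ=1+\delta s+O(\delta^4).
\]
Hence $p^\pm$ is bounded away from zero. Since $\zeta$ is Lipschitz continuous, \eqref{eq:shape} gives
$\hat p/\bar p=\zeta+O(\delta)$, and \eqref{eq:static1} follows. The first equation of \eqref{eq:pix1}
gives $\varphi=\bar y+O(1)$.

Next, $\Gamma=\log((\delta^6p^\circ+\bar p)/2)$, so $2q=s-\av\ip{B_2}{r^\pm}+O(\delta)$. Since
$s=(2/(1+\beta)+W_2)f_a$, this is the first part of \eqref{eq:static2}. Finally,
\[
\ip{B_1}{r^\circ}=\delta^2\log p^\circ-\delta^2\varphi+\delta^2y^\circ=a+\theta s+O(\delta)
=-W_1f_s+O(\delta),
\]
which is the second part.
\end{proof}

\begin{lemma}\label{lm:dynamic}
There is $c\in(0,1)$ such that, if the state at step $n$ is $\mathsf M$-bounded, then
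\[
\cE_{n+1}\le(1-c)\cE_n+O(\delta),\qquad
(\Delta a,\Delta s)=\delta^3\Big((f_a,f_s)(a_n,s_n)+O\big(\sqrt{\cE_n+\delta}\,\big)\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: sizes of the increments.} Since $\Delta X=-\rho R_n$, we have $\Delta\xi^\pm=O(\delta)$ and
$\Delta\xi^\circ=O(\delta^{-2})$. On symmetric states,
\[
\Gamma(\varphi,\xi)=\log\frac{\delta^6\omega(\xi^\circ+\varphi)+\av\omega(\xi^\pm+\varphi)}2,
\]
and $\omega$ is $1$-Lipschitz. Induction on $t$ in \eqref{eq:scalar} thus shows that
$\varphi^{(t)}-\varphi_n$ and $\Gamma_t:=\Gamma(\varphi^{(t)},\xi_{n+1})$ are $O(\delta)$ for $t\le k$.
Hence $\Delta\varphi=O(\delta)$, $\Delta p^\pm=O(\delta)$, and $\Delta p^\circ=O(\delta^{-2})$.

In each pixel, $y+\sigma\eta$ is a fixed linear function of $(X,p)$, where $\sigma=1$ for \eqref{eq:DR}.
Since $\Delta y^T\Delta\eta\ge0$, \eqref{eq:norm} gives
\[
\|\Delta y\|_2^2+\sigma^2\|\Delta\eta\|_2^2\le\|\Delta y+\sigma\Delta\eta\|_2^2=2N\cdot O(\delta^2).
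\]
So $\Delta y^\pm$ and $\Delta\eta^\pm$ are $O(\delta)$, while $\Delta y^\circ$ and $\Delta\eta^\circ$ are
$O(\delta^{-2})$. Consequently $\Delta a=-\delta^2\Delta\bar y$ and $\Delta s=\delta^5\Delta\eta^\circ$ are
$O(\delta^3)$. By \eqref{eq:pix1} and the injectivity of $B$, $\Delta r^\pm$ and $\Delta r^\circ$ are
$O(1)$. Thus Lemma~\ref{lm:static} applies also at step $n+1$, with a larger $\mathsf M$. The values of
$f_a$, $f_s$, and $\beta$ at the two steps differ by $O(\delta^3)$, and below we use those at step $n$.
Taking differences in \eqref{eq:grad},
\begin{equation}\label{eq:graddiff}
\Delta\eta^\pm=\pm2\Delta\hat y+O(\delta^3),\qquad\delta^2\Delta y^\circ=O(\delta^2).
\end{equation}

\emph{Step 2: the inner loop.} For $\varphi=\varphi_n+O(\delta)$, the identity
$\omega'=\omega/(1+\omega)$ and \eqref{eq:static1} give
\[
\partial_\varphi\Gamma(\varphi,\xi_{n+1})
=\frac14\Big(\frac{1+\zeta}{2+\zeta}+\frac{1-\zeta}{2-\zeta}\Big)+O(\delta)=\gamma+O(\delta).
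\]
Hence $\Gamma_{t+1}=(1-\gamma)\Gamma_t+O(\delta^2)$, where $1/6<\gamma\le1/4$. As
$\Gamma_k=\delta q_{n+1}$, we get
\begin{equation}\label{eq:dphi}
\Delta\varphi=-\delta q_n-\sum_{t=1}^{k-1}\Gamma_t=-\delta(q_n+\beta q_{n+1})+O(\delta^2).
\end{equation}

\emph{Step 3: an energy identity.} Introduce the bounded quantities
\[
\pi^\pm=\Delta p^\pm/\delta,\qquad\upsilon^\pm=\Delta y^\pm/\delta+f_a,\qquad
\pi^\circ=\delta^2\Delta p^\circ-f_s .
\]
From \eqref{eq:pix2}, the differences of \eqref{eq:pix1}, \eqref{eq:graddiff}, and \eqref{eq:dphi}, the
following hold up to errors $O(\delta)$:
\begin{subequations}
\begin{align}
\pi^\pm B_1+\upsilon^\pm B_2+(I+\Omega)\Delta r^\pm&=-\rho\tilde r_n^\pm,\label{eq:La}\\
\ip{B_1}{\Delta r^\pm}&=\pi^\pm/p_n^\pm+\upsilon^\pm+\tilde q_n+\beta\tilde q_{n+1},\label{eq:Lb}\\
\ip{B_2}{\Delta r^\pm}&=\pm2\hat\upsilon-\pi^\pm,\label{eq:Lc}\\
\pi^\circ B_1+(I+\Omega)\Delta r^\circ&=-\rho\tilde r_n^\circ.\label{eq:Ld}
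\end{align}
\end{subequations}
Using \eqref{eq:static2} at both steps, together with \eqref{eq:Lc}, we also have
\begin{equation}\label{eq:Le}
\av\pi^\pm=2\Delta\tilde q+O(\delta),\qquad\ip{B_1}{\Delta r^\circ}=O(\delta).
\end{equation}
Take the inner product of \eqref{eq:La} with $\Delta r^\pm$, average over the signs, and add the inner
product of \eqref{eq:Ld} with $\Delta r^\circ$. After substituting \eqref{eq:Lb}, \eqref{eq:Lc}, and
\eqref{eq:Le}, the terms $\pi^\pm\upsilon^\pm$ cancel. With
$h=\|\Delta r^\circ\|^2+\av\|\Delta r^\pm\|^2$, what remains is
\[
\av\frac{(\pi^\pm)^2}{p_n^\pm}+2\hat\upsilon^2+2\Delta\tilde q\,(\tilde q_n+\beta\tilde q_{n+1})+h
=\frac\rho2h-\frac\rho2\Delta\big(\|\tilde r^\circ\|^2+\av\|\tilde r^\pm\|^2\big)+O(\delta).
\]
We have
\[
2\Delta\tilde q\,(\tilde q_n+\beta\tilde q_{n+1})
=(1+\beta)(\tilde q_{n+1}^2-\tilde q_n^2)+(\beta-1)(\Delta\tilde q)^2,
\]
and $\beta\ge1$ because $k\ge2$. Therefore
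\begin{equation}\label{eq:diss}
\cE_n-\cE_{n+1}\ge\cD-O(\delta),\qquad\text{where}\quad
\cD=\Big(1-\frac\rho2\Big)h+\av\frac{(\pi^\pm)^2}{p_n^\pm}.
\end{equation}

\emph{Step 4: $\cD$ controls $\cE_n$.} Write $\simeq$ for equality up to $O(\sqrt{\cD}+\delta)$. By the
definition of $\cD$ and by \eqref{eq:Le}, the quantities $\Delta r^\circ$, $\Delta r^\pm$, $\pi^\pm$, and
$\Delta\tilde q$ are $\simeq0$. Then \eqref{eq:Lb} gives $\upsilon^\pm\simeq-(1+\beta)\tilde q_n$, and
\eqref{eq:La} gives $\rho\tilde r_n^\pm\simeq(1+\beta)\tilde q_nB_2$. By \eqref{eq:static2},
$(2+(1+\beta)W_2)\tilde q_n\simeq0$. Thus $\tilde q_n$, $\upsilon^\pm$, and $\tilde r_n^\pm$ are
$\simeq0$. The inner product of \eqref{eq:Ld} with $B_1$, together with \eqref{eq:static2}, gives
$\pi^\circ\simeq0$, and then \eqref{eq:Ld} gives $\tilde r_n^\circ\simeq0$.

Hence $\cE_n=O(\cD+\delta^2)$, and \eqref{eq:diss} gives the first claim. By \eqref{eq:diss} we also have
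$\cD\le\cE_n+O(\delta)$. The second claim now follows from the exact identities
\[
\Delta a=\delta^3(f_a-\av\upsilon^\pm),\qquad
\Delta s=\delta^3\big(f_s+\pi^\circ+\ip{B_2}{\Delta r^\circ}\big).\qedhere
\]
\end{proof}

\subsection{Construction of a trapping set}

Call a nonempty compact set $\cK$ of states a \emph{trap} if there is an integer $T\ge1$ such that $T$
iterations map $\cK$ into its interior, and every orbit starting in $\cK$ satisfies
\[
\max_{0\le n,n'\le T}\|p_n-p_{n'}\|_1>\frac{2m}3 .
\]
An orbit that starts in a trap returns to it every $T$ steps. It is therefore bounded, $p_n$ does not
converge, and $\limsup_n\|p_n-\mu^*\|_1\ge m/3$. By compactness, a trap remains a trap under small
changes of any parameters on which the iteration depends continuously. So it suffices to find a trap for
the state $(X_n,\lambda_{n-1})$ and to let $\mathcal U$ be its interior.

\emph{Step 1: a bounded symmetric state.} Fix a point $(a,0)\in\cA$. Let $\eta$ be constant on the groups,
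with $\eta^\circ=\delta^{-6}$ and $\bar\eta=1-\delta^2(a+\hat\eta)/2$, and let $y=\nabla g(\eta)$. Then
$s(\eta)=0$, $\hat y=(\hat\eta-a)/2$, and $-\delta^2\bar y=a$. For small $\delta$, the intermediate value
theorem gives a value of $\hat\eta$ near $\zeta(a)$ with $\hat\eta+\log(\eta^+/\eta^-)=a$. Set
$p^\pm=\eta^\pm$ and $\varphi=\bar y+\av\log p^\pm$. Then \eqref{eq:pix1} holds with $R^\pm=0$.

For $p^\circ\in[\eta^\circ/2,2\eta^\circ]$ we have $\log p^\circ-\varphi+y^\circ=O(\delta^{-2})$. So there
is a $p^\circ$ in this interval with $p^\circ-\eta^\circ=\log p^\circ-\varphi+y^\circ$. For both methods
the vector $(1,-1)$ lies in the range of $B$ on one pixel, and hence \eqref{eq:pix1} has a solution
$R^\circ=O(\delta^{-2})$. By the converse part of Lemma~\ref{lm:form}, these values belong to a symmetric
state. Its variables $a,s,r^\circ,r^\pm$ are bounded independently of $\delta$. By Lemma~\ref{lm:static},
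it satisfies $\cE\le\cE_{\max}$ for a constant $\cE_{\max}>0$ that does not depend on $\delta$.

\emph{Step 2: a trap among the symmetric states.} Let $\cK_1$ be the set of symmetric states with
$(a,s)\in\cA$ and $\cE\le\cE_{\max}$. It is nonempty and closed. For fixed small $\delta$ it is also
bounded, by Lemma~\ref{lm:static}, \eqref{eq:grad}, and \eqref{eq:form}.

Let $\cA'$ be the set of points within distance $1$ of a solution of \eqref{eq:ode} from $\cA$ during
$[0,t_*+1]$. Choose $\mathsf M$, independently of $\delta$, such that $(a,s)\in\cA'$ and
$\cE\le\cE_{\max}$ imply $\mathsf M$-boundedness. Let $T=\lceil t_*/\delta^3\rceil$, and start in $\cK_1$.
As long as $(a_n,s_n)$ stays in $\cA'$, Lemma~\ref{lm:dynamic} gives, for small $\delta$,
\[
\cE_{n+1}<\cE_{\max},\qquad\cE_n\le(1-c)^n\cE_{\max}+O(\delta).
\]
The lemma also shows that $(a_n,s_n)$ is then an Euler scheme for \eqref{eq:ode} with step $\delta^3$ and
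with perturbations whose sum, up to step $T$, is
\[
O\Big(\delta^3\sum_{n<T}\big((1-c)^{n/2}+\sqrt\delta\,\big)\Big)=O(\sqrt\delta).
\]
By the discrete Gronwall inequality, $(a_n,s_n)$ is within $O(\sqrt\delta)$ of the solution of
\eqref{eq:ode} at time $n\delta^3$. For small $\delta$ it therefore stays in $\cA'$ for all $n\le T$.

By Lemma~\ref{lm:ode} and the compactness of $\cA$, the point $(a_T,s_T)$ lies in the interior of $\cA$
when $\delta$ is small. Together with $\cE_T<\cE_{\max}$, this puts the state at step $T$ in the interior
of $\cK_1$ relative to the symmetric states. By Lemma~\ref{lm:ode} and \eqref{eq:static1}, there are
$n,n'\le T$ with $\hat p_n>0.7$ and $\hat p_{n'}<-0.7$. Then
\[
\|p_n-p_{n'}\|_1\ge2N|\hat p_n-\hat p_{n'}|>0.7\,m .
\]
So $\cK_1$ is a trap among the symmetric states whenever $\delta$ is sufficiently small, that is,
whenever $n_1\ge n_*$ for a suitable $n_*$. From now on $n_1$ is fixed.

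\emph{Step 3: nonsymmetric states.} Consider two pixels in the same group, and let $[u]$ be the
difference of a quantity $u$ between them. Then $[\lambda]=[\log p]$, and $[y]=[\eta]$ because
$y^\perp=\eta^\perp$. By \eqref{eq:form},
\[
[X]=[p]B_1+[y]B_2+(I+\Omega)[R],\qquad\ip{[R]}{[X]}=\|[R]\|^2+[p][\log p]+[y]^2 .
\]
Consequently
\[
\|[X_{n+1}]\|^2=\|[X_n]\|^2-\rho(2-\rho)\|[R_n]\|^2-2\rho\big([p_n][\log p_n]+[y_n]^2\big).
\]
So $\|[X_n]\|$ never increases, and it decreases strictly unless it is zero. The same is true of
$\|X_n^\perp\|$, whose square is a positive combination of the quantities $\|[X_n]\|^2$. Let $\cK_2$ be
the set of states whose symmetric part lies in $\cK_1$ and which have $\|X^\perp\|\le\iota$. After $T$
steps from $\cK_2$ we have $\|X^\perp\|<\iota$. For small $\iota>0$, Step~2 and uniform continuity show
that the symmetric part is then in the interior of $\cK_1$, and that the strict inequality in the
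definition of a trap still holds. Thus $\cK_2$ is a trap for the state $(X_n,\varphi_n)$.

\emph{Step 4: the original state space.} The maps
$\cF_1:(X_n,\lambda_{n-1})\mapsto(X_n,\varphi_n)$ and $\cF_2:(X_n,\varphi_n)\mapsto(X_{n+1},\lambda_n)$ are
continuous, and $\cK_2$ is a trap for $\cF_1\cF_2$. The compact set
$\cK'=\cF_2(\cF_1\cF_2)^{T-1}(\cK_2)$ lies in the open set $\cF_1^{-1}(\operatorname{int}\cK_2)$. Let
$\cK_3$ be a compact neighborhood of $\cK'$ inside this open set. Then
$(\cF_2\cF_1)^T(\cK_3)\subset\cK'\subset\operatorname{int}\cK_3$, and $\cF_1(\cK_3)\subset\cK_2$. So
$\cK_3$ is a trap for the state $(X_n,\lambda_{n-1})$.

\emph{Step 5: general $C$, $\epsilon$, and $\tau$.} First let $C=u^T$ be a single row. Replace $g(\mu)$ by
$g(\mu)-u^T\mu$. By \eqref{eq:sweep} and Lemma~\ref{lm:form}, the substitution
\[
\lambda\to\lambda+u,\qquad y\to y-u,\qquad X\to X-B^*(0,u)
\]
maps the orbits for zero cost to the orbits of the new problem, and leaves $p,\eta,R$ unchanged. So the
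new problem has a trap. Its data term is a strongly convex quadratic function, and hence equals
$\frac12\|A\mu-b\|_2^2$ plus a constant, with $A$ invertible.

If $C$ has several rows, use the data term that belongs to the first row, and take
$\mu_0=(4N,t,\ldots,t)^T$. The function $\nu$, and by \eqref{eq:sweep} the whole iteration, is defined and
jointly continuous in the state and in $(C,\mu_0,A,b)$ for all nonzero $\mu_0\ge0$. For $t=0$ it is the
iteration for the first row alone. The trap therefore persists for small $t>0$, and then under small
perturbations of $(C,\mu_0,A,b)$.

Finally, for general $\epsilon$ and $\tau$, divide $\mu_0,p,x,\eta$ by $\tau\epsilon$, divide
$C,\lambda,y,v$ by $\epsilon$, replace $\sigma$ by $\sigma\tau$, and replace $g$ by
$g(\tau\epsilon\,\cdot)/(\tau\epsilon^2)$. This turns each method into the same method with
$\epsilon=\tau=1$, and completes the proof. \hfill$\square$

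\end{document}
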